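\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Os}{O_{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of consistency for heritability estimation\\
in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heritability of a disease is often estimated from studies in which
patients are heavily over-represented. \citet{golan2014} designed a moment
estimator for such data, and \citet{bonnet2016} showed that it is consistent
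when the number $n$ of individuals and the number $N$ of markers grow
proportionally. We give a short and elementary proof of her theorem. The
explicit Gaussian computations of the original argument are replaced by one
observation: a product of centered functions has mean zero as soon as one
factor is independent of the others, and this determines the form of its
Taylor expansion in the covariances. The same proof works whenever
$N\to\infty$ and $N=o(n^2)$, and needs only moment bounds on the genotypes.
\end{abstract}

\section{Introduction}

Heritability measures the genetic share of the variability of a trait. For a
disease it is usually defined through the model of \citet{falconer1965}, in
which a person is affected when a latent variable, the liability, exceeds a
threshold. The liability is the sum of a genetic and an environmental term,
and the heritability $\eta^\star$ is the fraction of its variance due to the
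first.

When the trait itself is observed, this is a problem about linear mixed
models; see \citet{bgl2015} for likelihood methods and \citet{azriel2025} for
methods based on summary statistics. For generalized linear models with
independent observations and a smooth link, moment estimators are studied by
\citet{chen2024}. A case-control study has the further feature that
individuals are recruited according to their disease status.
\citet{golan2013} and \citet{golan2014} took this into account by regressing
products of phenotypes on genetic correlations, over the pairs of recruited
individuals.

The consistency of their estimator is the main theorem of
\citet{bonnet2016}, published as \citet{bonnet2018}. We know of no other
proof, and our comparisons and numbering refer to the 2016 version. That proof
controls all the genetic correlations simultaneously by Chernoff bounds. It
then expands Gaussian densities in dimensions two to four, adds up the
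contributions of all configurations of cases and controls, and treats the
resulting sums with twelve estimates on mixed moments of the genotypes.

We show that these steps can be dispensed with, for three reasons. First,
there is no need to condition on recruitment. Averaging over it turns each
phenotype into a \emph{centered} function of the liability, after which cases
and controls need not be distinguished. Second, the expectation of a product
of such functions vanishes when one liability is standard and independent of
the others. Every monomial in its Taylor expansion must therefore involve
every individual, and this accounts for all the cancellations without
computation. Third, the Taylor remainder has a bound valid for all covariance
matrices. No exceptional event has to be removed, and by exchangeability we
only ever look at four individuals, whose correlations obey the ordinary
central limit theorem.

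Several ingredients are borrowed. The plan of bounding a variance by expanding
in the genetic correlations is that of \citet{bonnet2016}, and the first order
coefficient for two individuals was computed by \citet{golan2013}. For unit
variances, the leading terms in Lemma~\ref{lem:gauss} are those of the
classical expansion of \citet{kibble1945} and \citet{slepian1972}, a form of
the diagram formula. Identity~\eqref{eq:count} is the usual count of pairs for
$U$-statistics \citep{hoeffding1948}. None of these results is assumed below.

Sections~\ref{sec:model} and~\ref{sec:estimator} describe the model and the
estimator. In Section~\ref{sec:consistency} we state the theorem and deduce it
from two lemmas. Section~\ref{sec:discussion} comments on its scope, and the
lemmas are proved in Section~\ref{sec:proofs}.

\section{Model and definitions}\label{sec:model}

\subsection{Liability model}

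The genotypes form an $n\times N$ random matrix $A$ with independent entries,
identically distributed within each column. Let $\bar A_k=\frac1n\sum_iA_{ik}$
and $s_k^2=\frac1n\sum_i(A_{ik}-\bar A_k)^2$. The matrices $\Z$ and $\G$ are
defined by
\[
Z_{ik}=\frac{A_{ik}-\bar A_k}{s_k},\qquad
G_{ij}=\frac1N\sum_{k=1}^N Z_{ik}Z_{jk},
\]
with $Z_{ik}=0$ if $s_k=0$. Fix $\eta^\star\in[0,1]$. The liabilities and the
disease indicators $\Y=(Y_1,\dots,Y_n)$ are
\begin{equation}\label{eq:model}
(l_1,\dots,l_n)'=\Z\mathbf u+\mathbf e,\qquad Y_i=\ind_{\{l_i>t\}},
\end{equation}
where $\mathbf u\sim\mathcal N(0,\frac{\eta^\star}{N}\Id)$,
$\mathbf e\sim\mathcal N(0,(1-\eta^\star)\Id)$ and $A$ are independent. Given
$\Z$, the liabilities are thus centered Gaussian, with covariance matrix
\begin{equation}\label{eq:cov}
\Id+\eta^\star(\G-\Id).
\end{equation}
Let $\phi$ be the standard normal density. As in \citet{golan2013} and in the
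computations of \citet{bonnet2016}, the threshold and the prevalence
$K\in(0,1)$ are related by $K=\int_t^\infty\phi$. Appendix~\ref{app:threshold}
shows that the calibration $K=\Prob(Y_i=1)$ gives the same result.

\subsection{Case control study}

Fix $P\in[K,1)$, the intended proportion of cases in the study. Every case is
recruited, and each control is recruited with probability
\[
p_{control}=\frac{K(1-P)}{P(1-K)}.
\]
Formally, let $U_1,\dots,U_n$ be independent Bernoulli variables with this
parameter, independent of $(\Z,\Y)$. The recruitment indicators and the
standardized phenotypes are
\[
\epsilon_i=Y_i+U_i(1-Y_i),\qquad W_i=\frac{Y_i-P}{\sqrt{P(1-P)}}\,\epsilon_i .
\]
The individuals are exchangeable: relabeling them does not change the joint
law of all these variables.

\section{Heritability estimator}\label{sec:estimator}

\subsection{Method of \citet{golan2014}}

For two individuals in the study, the expected value of $W_iW_j$ is
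approximated by $c\,\eta^\star G_{ij}$, where
\[
c=\phi(t)^2\frac{P(1-P)}{K^2(1-K)^2}.
\]
Least squares over the pairs in the study gives
\begin{equation}\label{eq:estimator}
\hat\eta^{(1)}=\left[\frac{\sum_{i\ne j}W_iW_jG_{ij}}
{c\sum_{i\ne j}\epsilon_i\epsilon_jG_{ij}^2}\wedge1\right]\vee0,
\end{equation}
with the convention $0/0=0$. This is Equation~(20) of \citet{bonnet2016}. The
restriction to the study is not displayed there, but is expressed by
conditioning each expectation on the recruitment of the individuals it
involves. We write it as the factor $\epsilon_i\epsilon_j$, which the numerator
already contains. Remark~\ref{rem:all} gives the limit when this factor is
left out, and shows that it is needed.

\subsection{Averaging over the recruitment}

Given $(\Z,\Y)$, the pairs $(\epsilon_i,W_i)$ are independent, and the law of
the $i$th pair depends only on $Y_i$. Substituting the value of $p_{control}$,
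we find $\E[\epsilon_i\mid\Z,\Y]=g(l_i)$ and $\E[W_i\mid\Z,\Y]=h(l_i)$, where
\begin{equation}\label{eq:gh}
g(x)=\ind_{\{x>t\}}+p_{control}\ind_{\{x\le t\}},\qquad
h(x)=\sqrt{\frac{1-P}{P}}\;\frac{\ind_{\{x>t\}}-K}{1-K}.
\end{equation}
Put $q=K/P$. Since $\int_t^\infty x\phi(x)\,dx=\phi(t)$, we have
\begin{equation}\label{eq:constants}
\int g\phi=q,\qquad \int h\phi=0,\qquad
\Big(\int xh(x)\phi(x)\,dx\Big)^2=\frac{(1-P)\phi(t)^2}{P(1-K)^2}=cq^2 .
\end{equation}

\section{Consistency of the heritability estimator $\hat\eta^{(1)}$}
\label{sec:consistency}

Let $\sigma_k^2>0$ be the variance of $A_{ik}$, and let
$X_{ik}=(A_{ik}-\E A_{ik})/\sigma_k$.

\begin{assumption}\label{hyp}
For every $p\ge1$, $\E|X_{1k}|^p$ is bounded uniformly in $k$, $n$ and $N$.
\end{assumption}

This follows from the hypotheses of \citet{bonnet2016}. Indeed, her
Assumption~1.2 gives a uniform bound on $\E\exp(\pm\lambda(A_{ik}-\E A_{ik}))$
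for some $\lambda>0$, and her Assumption~2.1 bounds $\sigma_k$ away from zero.

\begin{theorem}\label{thm}
In the model of Section~\ref{sec:model}, suppose that Assumption~\ref{hyp}
holds, that $N\to\infty$ and that $N/n^2\to0$. Then
\[
\hat\eta^{(1)}\longrightarrow\eta^\star\quad\text{in probability}.
\]
In particular, this holds when $n,N\to\infty$ with $n/N\to a\in(0,+\infty)$.
\end{theorem}

We write $\xi=\Os(\rho)$ if $\E|\xi|^p\le C_p\,\rho^p$ for every $p\ge1$, where
$C_p$ depends neither on $n,N$ nor on the indices of $\xi$. By the
Cauchy--Schwarz inequality, $\Os(\rho)\,\Os(\rho')=\Os(\rho\rho')$.

We use two lemmas, both under the hypotheses of the theorem. The first
concerns the genotypes and the second the liabilities.

\begin{lemma}\label{lem:G}
We have $G_{ij}=\ind_{\{i=j\}}+\Os(N^{-1/2})$. Moreover, the joint moments of
the six variables $\sqrt N\,G_{ij}$, $1\le i<j\le4$, converge to those of six
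independent standard normal variables.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $f_1,\dots,f_r$ and $h$ be fixed bounded measurable functions, with
$\int h\phi=0$. Put $b=\int xh(x)\phi(x)\,dx$ and $\theta=\eta^\star b^2$. Then
\begin{align}
\E[f_1(l_1)\cdots f_r(l_r)\mid\Z]&=\prod_{i=1}^r\int f_i\phi+\Os(N^{-1/2}),
\label{eq:order0}\\
\E[h(l_1)h(l_2)\mid\Z]&=\theta\,G_{12}+\Os(N^{-1}),\label{eq:order1}\\
\E[h(l_1)\cdots h(l_4)\mid\Z]&=
\theta^2(G_{12}G_{34}+G_{13}G_{24}+G_{14}G_{23})+\Os(N^{-3/2}).
\label{eq:order2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $i\ne j$, set
\[
S_{ij}=N\,W_iW_jG_{ij},\qquad T_{ij}=N\,\epsilon_i\epsilon_jG_{ij}^2,
\]
and let a bar denote the average over the $n(n-1)$ ordered pairs. The ratio in
\eqref{eq:estimator} is $\bar S/(c\bar T)$. For $\xi=S$ or $T$, exchangeability
gives $\E\bar\xi=\E\xi_{12}$ and
\begin{equation}\label{eq:count}
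\E[\bar\xi^{\,2}]=\frac{(n-2)(n-3)\,\E[\xi_{12}\xi_{34}]
+4(n-2)\,\E[\xi_{12}\xi_{13}]+2\,\E[\xi_{12}^2]}{n(n-1)}.
\end{equation}
We evaluate these moments by averaging first over the recruitment with
\eqref{eq:gh}, then over the liabilities with Lemma~\ref{lem:gauss}, and
finally over $\Z$ with Lemma~\ref{lem:G}. By \eqref{eq:constants},
$\theta=\eta^\star cq^2$.

\smallskip\noindent\emph{Numerator.} By \eqref{eq:order1} and
\eqref{eq:order2},
\begin{align*}
\E S_{12}&=\theta N\,\E[G_{12}^2]+O(N^{-1/2})\longrightarrow\theta,\\
\E[S_{12}S_{34}]&=\theta^2N^2\,
\E\big[G_{12}G_{34}(G_{12}G_{34}+G_{13}G_{24}+G_{14}G_{23})\big]+O(N^{-1/2})
\longrightarrow\theta^2 .
\end{align*}
Next, \eqref{eq:order0} with $f_1(l_1)=\E[W_1^2\mid\Z,\Y]$ and $f_2=f_3=h$ gives
$\E[W_1^2W_2W_3\mid\Z]=\Os(N^{-1/2})$. Hence
$\E[S_{12}S_{13}]=O(\sqrt N)=o(n)$. Since the $W_i$ are bounded,
$\E[S_{12}^2]=O(N)=o(n^2)$. So $\E\bar S\to\theta$ and, by \eqref{eq:count},
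$\E[\bar S^2]\to\theta^2$. That is, $\bar S\to\theta$ in $L^2$.

\smallskip\noindent\emph{Denominator.} By \eqref{eq:order0} with $f_i=g$,
\begin{align*}
\E T_{12}&=q^2N\,\E[G_{12}^2]+O(N^{-1/2})\longrightarrow q^2,\\
\E[T_{12}T_{34}]&=q^4N^2\,\E[G_{12}^2G_{34}^2]+O(N^{-1/2})\longrightarrow q^4 .
\end{align*}
The other two moments in \eqref{eq:count} are bounded, because
$T_{ij}=\Os(1)$. So $\bar T\to q^2$ in $L^2$.

\smallskip
It follows that $\bar S/(c\bar T)\to\theta/(cq^2)=\eta^\star$ in probability.
Truncation to $[0,1]$ does not increase the distance to $\eta^\star$.
\end{proof}

\begin{remark}\label{rem:all}
Without the factor $\epsilon_i\epsilon_j$, the same computation gives
$\bar T\to1$. If the denominator of \eqref{eq:estimator} also counted the
individuals who were not recruited, the estimator would therefore converge to
$(K/P)^2\eta^\star$. The sums in Theorem~1 of \citet{bonnet2016} must thus be
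read as sums over the study. The two readings coincide when $P=K$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm} contains the result of \citet{bonnet2016} for every
$a\in(0,+\infty)$ and every $\eta^\star\in[0,1]$. It also allows $N$ to be much
larger than $n$, as is common in applications, and it does not require
exponential moments. The threshold form of the phenotype plays almost no role,
since the proof uses only boundedness and the three integrals in
\eqref{eq:constants}.

We have kept the other features of the original model. The random effects are
Gaussian, the markers are independent, $K$ and $P$ are fixed, and a single
matrix $\Z$, normalized over the $n$ individuals, appears both in the
liabilities and in the estimator.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:G}}

If $\xi_1,\dots,\xi_m$ are independent and $\Os(1)$, then
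\begin{equation}\label{eq:average}
\frac1m\sum_{s=1}^m(\xi_s-\E\xi_s)=\Os(m^{-1/2}).
\end{equation}
To see this, expand the $2p$th power of the sum, for an integer $p$. A term in
which some index occurs exactly once has mean zero. The other terms involve at
most $p$ distinct indices, so there are $O(m^p)$ of them, and each has bounded
mean.

\smallskip\noindent\emph{One column.} Fix $k$ and omit it from the notation;
all bounds are uniform in $k$. Let $\bar X=\frac1n\sum_iX_i$ and
$\tau=s_k/\sigma_k$, so that $\tau^2=\frac1n\sum_iX_i^2-\bar X^2$. By
\eqref{eq:average} and the inequality $|1-\tau|\le|1-\tau^2|$, both $\bar X$ and
$1-\tau$ are $\Os(n^{-1/2})$. The identity $\tau Z_i=X_i-\bar X$, which also
holds when $\tau=0$, can be written
\[
Z_i-X_i=(1-\tau)Z_i-\bar X .
\]
Since $|Z_i|\le\sqrt n$, the right side is $\Os(1)$, and so $Z_i=\Os(1)$.
Inserting this bound in the right side gives
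\begin{equation}\label{eq:ZX}
Z_i=X_i+\Os(n^{-1/2}).
\end{equation}
Moreover, $\sum_iZ_i^2=n\ind_{\{\tau>0\}}$ and $Z_1\sum_iZ_i=0$. Taking
expectations and using exchangeability,
\begin{equation}\label{eq:means}
1-\E[Z_1^2]=\Prob(\tau=0)\le\E[(1-\tau)^2]=O(1/n),\qquad
\E[Z_1Z_2]=-\frac{\E[Z_1^2]}{n-1}=O(1/n).
\end{equation}

\smallskip\noindent\emph{Summing over the columns.} By \eqref{eq:means} and
$N=o(n^2)$, we have $\E G_{ij}=\ind_{\{i=j\}}+o(N^{-1/2})$. The columns of $\Z$
are independent, so the first assertion follows from \eqref{eq:average}.

For each $k$, the six products $X_{ik}X_{jk}$, $1\le i<j\le4$, are centered and
orthonormal. By \eqref{eq:ZX}, the vectors $(Z_{ik}Z_{jk})_{1\le i<j\le4}$
therefore have covariance matrices $\Id+O(n^{-1/2})$. These $N$ vectors are
independent, with bounded third moments and means $o(N^{-1/2})$. Lyapunov's
central limit theorem, applied to each linear combination of the coordinates,
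shows that $(\sqrt N\,G_{ij})_{1\le i<j\le4}$ converges in law to
$\mathcal N(0,\Id)$. By the first assertion its moments of every order are
bounded, so they converge as well. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

For a symmetric $r\times r$ matrix $D$ such that $\Id+D$ is positive
semidefinite, define
\[
F(D)=\E[f_1(x_1)\cdots f_r(x_r)],\qquad x\sim\mathcal N(0,\Id+D).
\]
We regard $F$ as a function of the variables $D_{ij}$, $i\le j$. It is bounded.
It is also $C^\infty$ near $D=0$, where each derivative of the Gaussian density
with respect to $D$ is dominated by a constant times $e^{-|x|^2/4}$. If $F_m$
denotes its Taylor polynomial of degree $m$ at $0$, then
\[
|F(D)-F_m(D)|\le C_m\|D\|^{m+1}\qquad\text{on the whole domain of }F.
\]
Near $0$ this is Taylor's theorem. Away from $0$ it holds because $F$ is
bounded and $F_m$ has degree at most $m$. By \eqref{eq:cov} and
Lemma~\ref{lem:G}, it follows that
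\begin{equation}\label{eq:taylor}
\E[f_1(l_1)\cdots f_r(l_r)\mid\Z]=F_m(\Delta)+\Os(N^{-(m+1)/2}),\qquad
\Delta_{ij}=\eta^\star(G_{ij}-\ind_{\{i=j\}}).
\end{equation}
The case $m=0$ is \eqref{eq:order0}.

Now let every $f_i$ be $h$. If the $i$th row of $D$ is zero, diagonal entry
included, then $x_i$ is standard normal and independent of the other
coordinates, and $F(D)=0$ because $\int h\phi=0$. All the derivatives of $F$ at
$0$ in variables that do not carry the index $i$ therefore vanish. In other
words,
\begin{center}
\emph{every monomial of $F_m$ carries each of the indices $1,\dots,r$.}
\end{center}
A variable $D_{ij}$ carries at most two indices. So for $r=2$ the polynomial
$F_1$ is a multiple of $D_{12}$, and for $r=4$ the polynomial $F_2$ is a linear
combination of $D_{12}D_{34}$, $D_{13}D_{24}$ and $D_{14}D_{23}$.

To find the coefficients, let $\psi(\rho)=\E[h(x_1)h(x_2)]$ for a Gaussian pair
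with standard marginals and correlation $\rho$. The derivative of its density
with respect to $\rho$ at $0$ is $x_1x_2\phi(x_1)\phi(x_2)$. Hence
$\psi'(0)=b^2$, and $F_1=b^2D_{12}$ when $r=2$. When $r=4$ and all the
variables other than $D_{12}$ and $D_{34}$ are zero,
$F(D)=\psi(D_{12})\psi(D_{34})$. The coefficient of $D_{12}D_{34}$ is therefore
$b^4$, and by symmetry so are the other two. Substituting in
\eqref{eq:taylor} gives \eqref{eq:order1} and \eqref{eq:order2}. \qed

\appendix
\section{Appendix: calibration of the threshold}\label{app:threshold}

This appendix is not used above. Suppose that \eqref{eq:model} is given a
threshold $t_N$ for which $\Prob(l_1>t_N)=K$ exactly, and keep $t$ defined by
$K=\int_t^\infty\phi$. If $t=0$, then $t_N=0$ by symmetry. Suppose $t\ne0$. The
distribution functions of $\mathcal N(0,v)$ and $\mathcal N(0,1)$ differ by at
most $C|v-1|$, so \eqref{eq:cov} and Lemma~\ref{lem:G} give
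$t_N=t+O(N^{-1/2})$. Multiplying the liabilities by $t/t_N$ brings the
threshold back to $t$. It changes the diagonal entries of $\Delta$ in
\eqref{eq:taylor} by $\Os(N^{-1/2})$ and the other entries by $\Os(N^{-1})$.
These changes are absorbed by the remainders in Lemma~\ref{lem:gauss}, so
Theorem~\ref{thm} still holds, whether $c$ is computed from $t$ or from $t_N$.

\end{document}
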